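# A SHORT CONVERGENCE ANALYSIS OF A NONMONOTONE LEVENBERG-MARQUARDT METHOD WITH CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang and Ma stated that their nonmonotone Levenberg-Marquardt (LM) method with correction converges cubically when the Jacobian is locally Lipschitz, a local error bound holds, and the iterates approach the solution set near a given solution. We analyze the method under these hypotheses by a short argument that uses no singular value decomposition, perturbation theory or constant rank theorem. We obtain cubic convergence whenever the LM parameter is of at most the order of the current residual, a bound which the original proof also uses. The bound holds if the parameter eventually ignores earlier residuals. For every other choice of the averaging weights, a scalar example shows that the original statement is false. For all choices we prove superlinear convergence with an explicit R-order, which is sharp if earlier residuals enter at every late iteration.

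**Key words:** *nonlinear equations, Levenberg-Marquardt method, correction step, local error bound condition, cubic convergence*

**Mathematics Subject Classification:** *65H10, 65K05, 90C30*

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$, and suppose that the system
$$F(x)=0 \tag{1.1}$$
has a nonempty solution set $X^*$. All norms are Euclidean. At an iterate $x_k$ we write $F_k=F(x_k)$, $J_k=J(x_k)$ and $f_k=\|F_k\|$. The Levenberg-Marquardt (LM) step with parameter $\lambda_k>0$ is
$$d_k=-M_k^{-1}J_k^TF_k,\qquad M_k=J_k^TJ_k+\lambda_kI. \tag{1.2}$$

Yamashita and Fukushima [15] showed that, with $\lambda_k=f_k^2$, a local error bound can replace nonsingularity in the proof of quadratic convergence. Fan and Yuan [7] extended this to $\lambda_k=f_k^\delta$, $\delta\in[1,2]$. Fan [5, 6] reached third order by taking a second step with the same matrix $M_k$, and Fan and Zeng [8] introduced a correction step. Huang and Ma [12] combined these two devices with a parameter $\lambda_k=\mu_k\Lambda_k$. Here $\Lambda_k$ averages recent values of $f_j^\delta$, in the spirit of the nonmonotone technique of [11]. Their main result, [12, Theorem 4.5], asserts cubic convergence.

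The proof in [12] follows the established route to third order. It invokes the constant rank theorem of Behling and Iusem [2], splits the singular value decomposition (SVD) of $J_k$ into three blocks, and applies matrix perturbation theory. It then imports six estimates for the blocks of the residuals from [4, 5]. We replace all of this by one observation: for $z$ near $x_k$, the error bound gives
$$\|F(z)\|\le C\,\|J_k^TF(z)\|. \tag{1.3}$$
The equations that define the steps give $J_k^TF(z)$ at each trial point up to a Taylor remainder, so the rate can be read off from them.

One qualification is necessary: **Theorem 4.5 of [12] is false in the generality in which it is stated.** Its proof uses $\Lambda_k=O(f_k^\delta)$ in [12, (4.29)], whereas [12, Lemma 3.1] shows only that $\Lambda_k$ and $f_k^\delta$ have the same limit. We prove the theorem for every choice of the averaging weights for which it is true, and disprove it for the others. Our results are as follows.

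- Under the local hypotheses of [12], we prove $f_{k+1}=O((f_k+\Lambda_k)^2f_k)$. This gives cubic convergence if $\Lambda_k=O(f_k)$, and in particular if $\Lambda_k$ eventually ignores earlier residuals (Theorem 4.4).
- If earlier residuals enter $\Lambda_k$ infinitely often, the cubic estimate fails for a scalar equation with a simple root (Theorem 5.2). Theorem 5.3 gives the R-order that remains valid under the local hypotheses.
- For globally Lipschitz $F$ and $J$, we give a short proof of the global convergence theorem of [12], without its assumption of bounded level sets (Theorem 3.2).

Several ingredients are known from the one-step method. The error bound passes from $\|F\|$ to $\|J^TF\|$; see Fischer [10] and the proof of [14, Lemma 2]. The latter proof also contains the splitting used in Lemma 4.2(2), for $z_k=x_k$. A gradient error bound is combined with the LM equation in [1] and [9, Lemma 7]. Section 3 follows a standard pattern, found for example in [3, Section 3]. What we add is the use of (1.3) at the intermediate points with the Jacobian frozen at $x_k$. No result from these papers is assumed below.

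Section 2 recalls the method and estimates its reductions. Sections 3 and 4 treat global and local convergence. Section 5 studies the effect of earlier residuals, and Section 6 concludes.

## 2 The Nonmonotone LM Method with Correction

Fix $\delta\in[1,2]$, $\eta\in[0,1]$, an integer $N\ge1$, and integers $m(k)$ with $m(0)=0$ and $0\le m(k+1)\le\min\{m(k)+1,N\}$. As in [12, (2.1)–(2.2)], put $\Lambda_k=f_k^\delta$ for $k<N$, and
$$\Lambda_k=\frac{f_k^\delta+\sum_{i=0}^{m(k)-1}\eta^{m(k)-i}f_{k-N+i+1}^\delta}{1+\sum_{i=0}^{m(k)-1}\eta^{m(k)-i}},\qquad k\ge N. \tag{2.1}$$
We say that the parameter *has memory* if $N\ge2$, $\eta>0$ and $m(k)\ge1$ for infinitely many $k$. Otherwise $\Lambda_k=f_k^\delta$ for all large $k$.

**Algorithm 2.1** ([12], with zero stopping tolerance).

**Step 1** Take $x_0\in\mathbb R^n$, $\mu_0>\mu>0$, $0<p_0\le p_1\le p_2<1$ and $k=0$.

**Step 2** Stop if $J_k^TF_k=0$. Otherwise put $\lambda_k=\mu_k\Lambda_k$, define $d_k$ by (1.2), and put
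$$y_k=x_k+d_k,\quad \hat d_k=-M_k^{-1}J_k^TF(y_k),\quad d_k^c=\lambda_kM_k^{-1}\hat d_k,\quad \tilde d_k=\hat d_k+d_k^c,\quad s_k=d_k+\tilde d_k.$$

**Step 3** Form $r_k=Ared_k/Pred_k$, where
$$Ared_k=f_k^2-\|F(x_k+s_k)\|^2,$$
$$Pred_k=f_k^2-\|F_k+J_kd_k\|^2+\|F(y_k)\|^2-\|F(y_k)+J_k\tilde d_k\|^2.$$
If $r_k\ge p_0$, accept the step and put $x_{k+1}=x_k+s_k$. Otherwise put $x_{k+1}=x_k$.

**Step 4** Put $\mu_{k+1}=4\mu_k$ if $r_k<p_1$, $\mu_{k+1}=\mu_k$ if $p_1\le r_k\le p_2$, and $\mu_{k+1}=\max\{\mu,\mu_k/4\}$ if $r_k>p_2$. Increase $k$ by one and return to Step 2.

From now on we consider runs that do not stop, so that $f_k>0$ and $\lambda_k>0$. The definitions of the steps give the normal equations
$$J_k^T(F_k+J_kd_k)=-\lambda_kd_k,\quad J_k^T(F(y_k)+J_k\hat d_k)=-\lambda_k\hat d_k,\quad J_k^T(F(y_k)+J_k\tilde d_k)=-\lambda_kd_k^c. \tag{2.2}$$

If $u=-M_k^{-1}J_k^Tv$, then expanding the square gives
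$$\|v\|^2-\|v+J_ku\|^2=u^TM_ku+\lambda_k\|u\|^2\ge2\lambda_k\|u\|^2. \tag{2.3}$$
Moreover, $\lambda_kM_k^{-1}$ and $M_k^{-1}J_k^TJ_k=I-\lambda_kM_k^{-1}$ are symmetric with eigenvalues in $[0,1]$. Hence
$$\|M_k^{-1}J_k^T\|\le\lambda_k^{-1/2},\qquad \|\lambda_kM_k^{-1}\|\le1,\qquad \|M_k^{-1}J_k^TJ_k\|\le1. \tag{2.4}$$
In particular, $\|d_k^c\|\le\|\hat d_k\|$ and $\|\tilde d_k\|\le2\|\hat d_k\|$.

If $J$ is $L_1$-Lipschitz on a convex set containing $x,u,v$, integration along $[u,v]$ gives
$$\|F(v)-F(u)-J(x)(v-u)\|\le L_1\max\{\|u-x\|,\|v-x\|\}\,\|v-u\|. \tag{2.5}$$
We denote the step length and the two Taylor remainders by
$$t_k=\|d_k\|+\|\hat d_k\|,\qquad w_k=F(y_k)-F_k-J_kd_k,\qquad \tilde w_k=F(x_k+s_k)-F(y_k)-J_k\tilde d_k.$$

**Lemma 2.2.** *At every iteration,*
$$Pred_k\ge\lambda_kt_k^2,\qquad Pred_k\ge\frac{\|J_k^TF_k\|^2}{\|J_k\|^2+\lambda_k}>0. \tag{2.6}$$
*If $J$ is $L_1$-Lipschitz on a convex set containing $x_k$, $y_k$ and $x_k+s_k$, then*
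$$\|w_k\|\le L_1\|d_k\|^2,\qquad \|\tilde w_k\|\le4L_1t_k\|\hat d_k\|,\qquad |Ared_k-Pred_k|\le8L_1t_k^2(f_k+2L_1t_k^2). \tag{2.7}$$

*Proof.* Identity (2.3) applies to the pairs $(v,u)=(F_k,d_k)$ and $(F(y_k),\hat d_k)$. By the second equation in (2.2), it also applies to $(F(y_k)+J_k\hat d_k,\,d_k^c)$. The three left-hand sides add up to $Pred_k$. Thus $Pred_k\ge2\lambda_k(\|d_k\|^2+\|\hat d_k\|^2)$ and $Pred_k\ge d_k^TM_kd_k\ge\|J_k^TF_k\|^2/\|M_k\|$, which proves (2.6).

The bounds on $w_k$ and $\tilde w_k$ follow from (2.5), and they give $\omega:=\|w_k\|+\|\tilde w_k\|\le4L_1t_k^2$. Put $a=F_k+J_kd_k$ and $\tilde a=F(y_k)+J_k\tilde d_k$. The same three identities show that $\|a\|\le f_k$ and $\|\tilde a\|\le\|F(y_k)\|\le f_k+\|w_k\|$. Therefore
$$|Pred_k-Ared_k|=\big|\,\|a+w_k\|^2-\|a\|^2+\|\tilde a+\tilde w_k\|^2-\|\tilde a\|^2\big|\le\omega(2f_k+\omega).\qquad\square$$

Since $Pred_k>0$, the sequence $\{f_k\}$ is nonincreasing. Consequently
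$$\mu_k\ge\mu,\qquad f_k^\delta\le\Lambda_k\le f_{\max\{0,\,k-N+1\}}^\delta. \tag{2.8}$$
The estimates in Sections 3 and 4 use no other property of the average (2.1).

## 3 Global Convergence of Algorithm 2.1

**Assumption 3.1.** On $\mathbb R^n$, $J$ is $L_1$-Lipschitz and $F$ is $L_2$-Lipschitz.

**Theorem 3.2.** *Under Assumption 3.1, Algorithm 2.1 either stops or satisfies $J_k^TF_k\to0$.*

*Proof.* Since $\|J_k\|\le L_2$, we may suppose that $f_k$ decreases to a positive limit. By (2.8), $\lambda_k/\mu_k$ then lies between two positive constants.

Whenever $\lambda_k\ge1$, (2.4) gives $\|d_k\|\le f_0$ and $\|\hat d_k\|\le\|F(y_k)\|\le(1+L_2)f_0$. Lemma 2.2 then gives $|r_k-1|\le C/\lambda_k$, with $C$ independent of $k$. So $r_k>p_2$ whenever $\mu_k$ exceeds a fixed threshold. By Step 4, $\{\mu_k\}$ is bounded, and hence so is $\{\lambda_k\}$.

Each rejection multiplies $\mu_k$ by four, so infinitely many steps are accepted. For these steps, (2.6) gives
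$$\frac{p_0\|J_k^TF_k\|^2}{L_2^2+\sup_j\lambda_j}\le f_k^2-f_{k+1}^2\to0.$$
A rejected step leaves $J_k^TF_k$ unchanged, so the whole sequence tends to zero. $\square$

## 4 Local Convergence Rate of Algorithm 2.1

The following conditions are among the standing hypotheses of [12, Section 4].

**Assumption 4.1.** There are $x^*\in X^*$ and positive constants $b,c,L_1,L_2$ such that, with $B=\{x:\|x-x^*\|\le b\}$:

(1) on $B$, $J$ is $L_1$-Lipschitz and $F$ is $L_2$-Lipschitz;

(2) $\|F(x)\|\ge c\operatorname{dist}(x,X^*)$ for all $x\in B$;

(3) $\operatorname{dist}(x_k,X^*)\to0$, and $\|x_k-x^*\|\le b/2$ for all large $k$.

All estimates below are for large $k$, with constants independent of $k$. We write $\alpha_k\asymp\beta_k$ if $\alpha_k=O(\beta_k)$ and $\beta_k=O(\alpha_k)$. A solution nearest to $x_k$ lies in $B$, so Assumption 4.1 and (2.8) give
$$f_k\asymp\operatorname{dist}(x_k,X^*)\to0,\qquad \|J_k\|\le L_2,\qquad \lambda_k\ge\mu f_k^2. \tag{4.1}$$

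### 4.1 Estimates for the steps

**Lemma 4.2.** *Let Assumption 4.1 hold, and let $\|z_k-x_k\|=O(f_k)$. Then, for large $k$, $z_k\in B$ and*

(1) $\|F(z_k)\|\le\dfrac2c\,\|J_k^TF(z_k)\|$;

(2) $\|M_k^{-1}J_k^TF(z_k)\|=O(\|F(z_k)\|)$.

*Proof.* Let $\bar z_k$ be a solution nearest to $z_k$. Since $\|z_k-\bar z_k\|\le\|z_k-x_k\|+\operatorname{dist}(x_k,X^*)$, both $z_k$ and $\bar z_k$ are within $O(f_k)$ of $x_k$. Hence both lie in $B$. The error bound and (2.5) give
$$F(z_k)=J_k(z_k-\bar z_k)+e_k,\qquad \|z_k-\bar z_k\|\le c^{-1}\|F(z_k)\|,\qquad \|e_k\|=O(f_k\|F(z_k)\|).$$
Taking the inner product with $F(z_k)$ gives
$$\|F(z_k)\|^2\le c^{-1}\|J_k^TF(z_k)\|\,\|F(z_k)\|+O(f_k)\|F(z_k)\|^2,$$
and (1) follows because $f_k\to0$. Applying $M_k^{-1}J_k^T$ instead and using (2.4) gives
$$\|M_k^{-1}J_k^TF(z_k)\|\le\|z_k-\bar z_k\|+\lambda_k^{-1/2}\|e_k\|,$$
and (2) follows because $\lambda_k\ge\mu f_k^2$. $\square$

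Apply part (2) first with $z_k=x_k$ and then with $z_k=y_k$. Since $\|F(y_k)\|\le f_k+L_2\|d_k\|$, we obtain
$$\|d_k\|=O(f_k),\qquad \|\hat d_k\|=O(\|F(y_k)\|),\qquad \|s_k\|\le2t_k=O(f_k). \tag{4.2}$$
Thus Lemma 4.2 also applies to $z_k=x_k+s_k$, and (2.7) holds for large $k$.

### 4.2 Acceptance of the steps and boundedness of $\mu_k$

**Lemma 4.3.** *Under Assumption 4.1, $r_k\to1$. Hence all steps are eventually accepted, $\{\mu_k\}$ is bounded, and $\lambda_k\asymp\Lambda_k\to0$.*

*Proof.* By (2.7) and (4.2), $|Ared_k-Pred_k|=O(f_kt_k^2)$. If $\lambda_k\ge1$, then $Pred_k\ge t_k^2$ by (2.6). If $\lambda_k<1$, then (2.6) and Lemma 4.2(1) give $Pred_k\ge c^2f_k^2/(4L_2^2+4)$. In both cases $t_k^2=O(Pred_k)$, so $|r_k-1|=O(f_k)\to0$. Thus $r_k>p_2$ eventually, and from then on $\mu_k$ does not increase. The last assertion follows from (2.8). $\square$

### 4.3 Order of convergence

**Theorem 4.4.** *Under Assumption 4.1, $\{x_k\}$ converges Q-superlinearly to some $x_\infty\in X^*$, and*
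$$f_{k+1}=O\big((f_k+\Lambda_k)^2f_k\big),\qquad \|x_k-x_\infty\|\asymp\|s_k\|\asymp\operatorname{dist}(x_k,X^*)\asymp f_k. \tag{4.3}$$
*If $\Lambda_k=O(f_k)$, and in particular if the parameter has no memory, then the convergence is cubic:*
$$\|x_{k+1}-x_\infty\|=O(\|x_k-x_\infty\|^3),$$
*and the same estimate holds for $\|s_k\|$, $\operatorname{dist}(x_k,X^*)$ and $f_k$.*

*Proof.* For large $k$ we have $x_{k+1}=x_k+s_k$, so the first and third equations in (2.2) read
$$J_k^TF(y_k)=-\lambda_kd_k+J_k^Tw_k,\qquad J_k^TF_{k+1}=-\lambda_kd_k^c+J_k^T\tilde w_k.$$
By Lemma 4.2(1), (2.7) and (4.2),
$$\|F(y_k)\|=O\big((\lambda_k+f_k)f_k\big),\qquad f_{k+1}=O\big(\lambda_k\|d_k^c\|+f_k\|\hat d_k\|\big). \tag{4.4}$$
Since $\|d_k^c\|\le\|\hat d_k\|=O(\|F(y_k)\|)$ and $\lambda_k\asymp\Lambda_k$, the first estimate in (4.3) follows.

In particular $f_{k+1}/f_k\to0$, so $\sum_{j\ge k}\|s_j\|=O(f_k)$ by (4.2). Hence $x_k$ converges to some $x_\infty\in X^*$, with $\|x_k-x_\infty\|=O(f_k)$. Conversely, $f_k\le L_2\|x_k-x_\infty\|$ and $f_k/2\le f_k-f_{k+1}\le L_2\|s_k\|$. Together with (4.1), this proves (4.3) and Q-superlinear convergence. If $\Lambda_k=O(f_k)$, then (4.3) gives the cubic estimates. Without memory this condition holds, because $\Lambda_k=f_k^\delta\le f_k$ for large $k$. $\square$

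**Remark 4.5.** Two modifications of the algorithm are covered by the same proofs.

(1) Replace $\Lambda_k$ by $\min\{\Lambda_k,Kf_k^\delta\}$, with any fixed $K\ge1$. Then (2.8) still holds, so under Assumption 4.1 the modified method converges cubically for all $N$, $\eta$ and $m(k)$.

(2) Omit the correction, so that $\tilde d_k=\hat d_k$. The second equation in (2.2) then takes the place of the third. With $\Lambda_k=f_k^\delta$, this gives an SVD-free proof of the cubic convergence of Fan's method [5].

## 5 The Effect of Memory

### 5.1 A counterexample to cubic convergence

**Example 5.1.** Let $F(x)=x+x^2$ for $|x|\le1/4$, extend $F$ to a $C^1$ function on $\mathbb R$ that is affine on each side of this interval, and take $x_0=1/4$. Then $1/2\le F'\le3/2$, $F'$ is Lipschitz, $X^*=\{0\}$ and $|F(x)|\ge|x|/2$. The level sets of $|F|$ are bounded, so $F$ satisfies every assumption of [12].

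Suppose that $0<x_k\le1/4$, and put $\theta_k=\lambda_k/(J_k^2+\lambda_k)\in(0,1)$. Then $J_k=1+2x_k$, $J_kd_k=-(1-\theta_k)F_k$ and $J_k\tilde d_k=-(1-\theta_k^2)F(y_k)$. Substitution gives, in turn,
$$J_ky_k=x_k^2+\theta_kF_k,\qquad J_k(x_k+s_k)=y_k(2x_k-y_k)+\theta_k^2F(y_k), \tag{5.1}$$
with $0<x_k+s_k<y_k<x_k$. Hence the iterates remain in $(0,1/4]$ and the algorithm does not stop. By Theorem 3.2, $x_k\to0$, so Assumption 4.1 holds.

By Lemma 4.3, all late steps are accepted and $\theta_k\asymp\Lambda_k$. Also $f_k\asymp x_k\asymp2x_k-y_k$ and $F(y_k)\asymp y_k$. Therefore (5.1) yields
$$f_{k+1}\asymp f_k(f_k+\Lambda_k)(f_k+\Lambda_k^2). \tag{5.2}$$

**Theorem 5.2.** *If the parameter has memory, then $\limsup_k x_{k+1}/x_k^3=\infty$ in Example 5.1. Thus the cubic estimate holds for all problems and runs satisfying Assumption 4.1 if and only if the parameter has no memory.*

*Proof.* Keeping only the term $i=0$ in the numerator of (2.1) gives
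$$\Lambda_k\ge\frac{\eta^N}{N+1}\,f_{k-N+1}^\delta\qquad\text{if }k\ge N\text{ and }m(k)\ge1. \tag{5.3}$$
Since $N\ge2$ and $\delta\le2$, it follows that $\Lambda_k\ge\eta^Nf_{k-1}^2/(N+1)$ for infinitely many $k$. If $f_{k+1}=O(f_k^3)$, however, then (5.2) gives $\Lambda_k=O(f_k)=O(f_{k-1}^3)$. This is impossible, because $\eta>0$ and $f_k\to0$. The second assertion now follows from Theorem 4.4. $\square$

### 5.2 The R-order with memory

Let $\tau\in(1,3]$ solve
$$\tau=1+\min\{1,\delta\tau^{1-N}\}+\min\{1,2\delta\tau^{1-N}\}. \tag{5.4}$$
The right-hand side is continuous and nonincreasing in $\tau$, and equals $3$ at $\tau=1$. So the solution exists and is unique. It equals $3$ only for $N=1$.

**Theorem 5.3.** *Under Assumption 4.1, there is $q\in(0,1)$ such that $f_k\le q^{\tau^k}$ for large $k$. Hence $\{x_k\}$ converges with R-order at least $\tau$. If $\eta>0$ and $m(k)\ge1$ for all large $k$, then in Example 5.1 there is also $q_1\in(0,1)$ such that $f_k\ge q_1^{\tau^k}$ for large $k$.*

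*Proof.* We first sharpen the bound on $d_k^c$. Put $z_k=y_k+\hat d_k$ and $v_k=F(z_k)-F(y_k)-J_k\hat d_k$. By (2.5) and (4.2), $\|v_k\|=O(f_k\|\hat d_k\|)$. The second equation in (2.2) gives
$$J_k^TF(z_k)=-\lambda_k\hat d_k+J_k^Tv_k,\qquad d_k^c=-M_k^{-1}J_k^T(F(z_k)-v_k).$$
Lemma 4.2(1) gives $\|F(z_k)\|=O((\lambda_k+f_k)\|\hat d_k\|)$. Then Lemma 4.2(2), (2.4) and $\lambda_k\to0$ give
$$\lambda_k\|d_k^c\|=O\big(\lambda_k\|F(z_k)\|+\|v_k\|\big)=O\big((\lambda_k^2+f_k)\|\hat d_k\|\big).$$
Inserting this into (4.4) and using (2.8), we find a constant $C$ with
$$f_{k+1}\le C\,\Phi(f_k,f_{k-N+1}),\qquad \Phi(\alpha,\beta):=\alpha\max\{\alpha,\beta^\delta\}\max\{\alpha,\beta^{2\delta}\}.$$

The rest is the usual comparison argument for R-orders (cf. [13, Chapter 9]). Put $K=\max\{1,\sqrt C\}$ and $\phi_k=Kf_k$. Since $\Phi(K\alpha,K\beta)\ge K^3\Phi(\alpha,\beta)$, we have $\phi_{k+1}\le\Phi(\phi_k,\phi_{k-N+1})$. The function $\Phi$ is nondecreasing in each variable, and (5.4) says that
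$$\Phi\big(q^{\tau^k},q^{\tau^{k-N+1}}\big)=q^{\tau^{k+1}}\qquad(0<q<1).$$
Choose $N$ consecutive large indices at which $\phi_k<1$, and take $q$ so close to $1$ that $\phi_k\le q^{\tau^k}$ at these indices. By induction, $f_k\le\phi_k\le q^{\tau^k}$ at all later indices. The assertion about $\{x_k\}$ follows from (4.3).

In Example 5.1, (5.2) and (5.3) give $f_{k+1}\ge C'\Phi(f_k,f_{k-N+1})$ for some $C'>0$. Take $K=\min\{1,\sqrt{C'}\}$ and $q_1$ close to $0$. The same induction then applies with all inequalities reversed. $\square$

For $N=2$ and $\delta=2$, equation (5.4) gives $\tau=1+\sqrt3$. For the value $N=10$ used in the experiments of [12], it gives $\tau\approx1.29$ when $\delta=1$ and $\tau\approx1.36$ when $\delta=2$.

## 6 Conclusions

The local analysis of Algorithm 2.1 reduces to its normal equations and to one Taylor expansion about a nearest solution. Under Assumption 4.1, this gives cubic convergence when the parameter has no memory or is capped by a multiple of $\|F_k\|^\delta$. With memory and no cap, the cubic estimate can fail, but the convergence remains Q-superlinear with R-order at least $\tau$.
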